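# How Depth Changes the Word Sensitivity of Fully Connected Layers: An Exact Law for Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The *word sensitivity* (WS) of a feature map is the largest relative change of its output caused by modifying one of $n$ input words. Bombari and Mondelli bounded the WS of a random fully connected network with $L$ layers by $O(e^{CL}/\sqrt n)$, for $L$ sub-logarithmic in the width $k$, and expected the true dependence on $L$ to be milder. We determine how far their bound can be improved. For ReLU networks whose width equals the input dimension, the squared WS is asymptotic to

$$\Big(\sqrt n+\frac{L}{3\pi}\Big)^{-2}+9\sqrt6\,\pi\,n^{-3/2},$$

simultaneously for all depths up to $e^{ck}$. Depth therefore lowers the WS, but only to a floor of order $n^{-3/4}$, whose constant comes from the ground state energy of a spherical spin glass. The proof relies on a union bound over the vertices of the linear regions whose cost does not grow with the depth. For general Lipschitz activations, an example shows that the exponential factor is necessary. We also obtain a sharp lower bound on the test error of fine-tuned deep ReLU features.

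## 1 Introduction

One word can reverse the meaning of a long text, so useful features of the text should be able to react to one word. Bombari and Mondelli [1] measure this ability by the word sensitivity, and use it to separate two architectures. For $n$ tokens of dimension $d$, a random attention layer has WS $\Omega(1)$ when $n=O(d/\log^4 d)$. A random fully connected layer has WS $O(1/\sqrt n)$.

The separation is less clear for deep networks. Theorem 2 of [1] gives the bound $O(e^{CL}/\sqrt n)$ for $L=o(\log k)$ fully connected layers of width $k$. This bound is vacuous after order $\log n$ layers, and it has no matching lower bound. The authors expect a milder dependence on $L$, in line with their ReLU experiments at depths up to 8. We ask:

*What is the word sensitivity of a fully connected network, as a function of its depth?*

Our results hold for every fixed context, with the width scaling of [1].

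- Theorem 1 gives the WS of deep ReLU features up to a factor $1+o(1)$, at every depth $L\le e^{ck}$. It has order $n^{-1/2}$ up to depth $\sqrt n$, order $1/L$ up to depth $n^{3/4}$, and order $n^{-3/4}$ afterwards.
- Theorem 2 gives an activation covered by [1] whose WS is at least of order $\min\{2^{L/2}/\sqrt n,1\}$. Thus the exponential factor cannot be removed without restricting the activation.
- Theorem 3 shows that fine-tuned ReLU features of any such depth fail to separate two contexts that differ in one word. The remainder in this bound has order $n^{-3/4}$, which is optimal.

## 2 Related work

**Propagation of two inputs.** At infinite width, nearby inputs either separate or merge, depending on the activation and the weight variance [17]. For ReLU, the kernel of [6] makes their angle decay like $3\pi/L$ [13]. Finite-width corrections for a fixed pair are studied in [15, 16]. The first term of our formula is this known decay. The second term comes from maximizing finite-width fluctuations over a $d$-dimensional ball, and is not visible on a fixed pair.

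**Uniform estimates for deep networks.** Lipschitz constants of random ReLU networks on $\mathbb R^d$ are bounded in [2] and determined up to constants in [8], the latter for $k\gtrsim dL^6\log(eL)$. The uniform norm and angle estimates in [19] have constants that depend on $d$. These results take the width larger than the depth, while we allow the depth to be exponential in the width.

Expected volumes of the faces of linear regions, and of images of manifolds, are computed in [10, 11]. We build on that idea, adding weights that turn the total volume into a supermartingale. Chaining of two-point estimates is a standard tool for stochastic flows [7].

**Maxima of Gaussian fields.** We use the ground state formula for spherical spin glasses [5, 14], and Lindeberg's method for a smoothed maximum as in [4]. High-dimensional fields with isotropic increments, such as the one that appears here, were analyzed by the replica method in [9].

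**Sensitivity of language models.** Stability of transformers under random noise is studied in [12]. The WS instead concerns the worst modification of one token. We know of no earlier lower bound on the WS of deep random features.

## 3 Preliminaries

A context is a matrix $X=[x_1,\dots,x_n]^\top\in\mathbb R^{n\times d}$. Its flattening is $\mathrm{flat}(X)\in\mathbb R^D$, where $D=nd$. Norms are Euclidean unless indicated. Asymptotic notation refers to $n\to\infty$, and all statements are for sufficiently large $n$. The constants $c,C>0$ may change from line to line and depend only on the bounds on $k/D$ below. We write $A=B\pm\varepsilon$ for $|A-B|\le\varepsilon$.

**Assumption 1.** Every token satisfies $\|x_i\|=\sqrt d$. Moreover, $k=\Theta(D)$ and $\log n=o(d)$.

The first two conditions are those of [1]. The third allows a union bound over the $n$ positions.

**Deep random features (DRF).** For an activation $\phi$ applied entrywise, let

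$$\varphi_L(X)=\phi(V_L\,\phi(\cdots\phi(V_1\,\mathrm{flat}(X))\cdots)).$$

The entries of $V_1\in\mathbb R^{k\times D}$ are $\mathcal N(0,\beta/D)$, those of $V_2,V_3,\ldots\in\mathbb R^{k\times k}$ are $\mathcal N(0,\beta/k)$, and all are independent. The variance satisfies He's condition $\mathbb E_{s\sim\mathcal N(0,\beta)}\,\phi(s)^2=1$.

**Word sensitivity (WS).** Let $X^i(\Delta)$ be $X$ with $x_i$ replaced by $x_i+\Delta$. Following [1], set

$$\mathcal S_L(X)=\sup_{i\in[n],\ \|\Delta\|\le\sqrt d}\frac{\|\varphi_L(X^i(\Delta))-\varphi_L(X)\|}{\|\varphi_L(X)\|}.$$

**Directions and norms.** For ReLU, the scale of the weights cancels in this ratio. We may therefore use standard Gaussian matrices $G_\ell$ and define

$$h_0(x)=x,\qquad h_\ell(x)=(G_\ell h_{\ell-1}(x))_+,\qquad u_\ell(x)=h_\ell(x)/\|h_\ell(x)\|.$$

For two inputs $x,z$, let

$$\rho_\ell(x,z)=\|u_\ell(x)-u_\ell(z)\|,\qquad R_\ell(x,z)=\log\frac{\|h_\ell(x)\|}{\|h_\ell(z)\|}.$$

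These two quantities determine the relative change:

$$\frac{\|h_\ell(x)-h_\ell(z)\|^2}{\|h_\ell(z)\|^2}=(e^{R_\ell}-1)^2+e^{R_\ell}\rho_\ell^2.\tag{3.1}$$

Finally, we use the shorthands

$$\sigma=\sqrt{\frac{d}{k\sqrt n}}=\sqrt{\frac Dk}\;n^{-3/4},\qquad \mathfrak c=(9\sqrt6\,\pi)^{1/2}\approx8.32.$$

## 4 Exact WS of deep ReLU features

**Theorem 1.** *Let $\phi$ be the ReLU, let Assumption 1 hold, and fix $\varepsilon>0$. There is $c_\varepsilon>0$ such that, with probability at least $1-e^{-c_\varepsilon d}$, simultaneously for all $1\le L\le e^{ck}$,*

$$\mathcal S_L(X)^2=(1\pm\varepsilon)\left[\frac1{\big(\sqrt n+\frac{L}{3\pi}\big)^2}+9\sqrt6\,\pi\,\frac Dk\,n^{-3/2}\right].$$

For ReLU, this removes both the factor $e^{CL}$ and the restriction $L=o(\log k)$ from the bound of [1]. The range of depths is optimal up to the value of $c$. Indeed, each layer maps a given nonzero vector to zero with probability $2^{-k}$, after which the WS is undefined. The proof is in Appendices B–D.

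**Proof sketch.**

*Step 1: Follow two inputs.* Their directions merge according to $\rho_\ell\approx(\rho_0^{-1}+\ell/(3\pi))^{-1}$. Meanwhile, $R_\ell$ receives centered increments of variance about $2\rho_\ell^2/k$. These variances sum to $6\pi\rho_0/k$, so the ratio of the norms eventually stops changing (Lemma B.2).

*Step 2: Control a small cube at all depths.* A net argument based on the Lipschitz bound $C^L$ would need $e^{CLd}$ points. We use instead that the largest deviation in a cube occurs at a vertex of a linear region. A weighted sum of the volumes of all faces is a supermartingale (Lemma C.1). It controls every vertex created at any depth, at the cost of a union bound over $e^{O(d\log n)}$ points (Lemma C.2).

*Step 3: Replace the norms by a Gaussian field.* Chaining reduces the supremum to a finite net (Lemma D.1). On that net we replace the contributions of the neurons, one at a time, by Gaussian vectors (Lemma D.3). The variance in Step 1 is proportional to the distance between the inputs, so the resulting field is a multiple of Lévy's Brownian motion.

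*Step 4: Compute the maximum.* The maximum of Lévy's Brownian motion on the unit ball of $\mathbb R^d$ is asymptotic to $(27/2)^{1/4}\sqrt d$ (Lemma D.2). Multiplying by $\sqrt{6\pi/(k\sqrt n)}$ gives $\mathfrak c\sigma$, and (3.1) completes the argument.

**Remark 4.1.** The floor is a worst-case effect: a perturbation chosen independently of the weights typically changes $R_\ell-R_0$ by only $O(\sigma/\sqrt d)$, by Lemma B.2. It also concerns only the norm of the features. If the output is normalized, Lemma D.1 gives a WS of $o(n^{-3/4})$ once $L=\omega(n^{3/4})$.

## 5 High WS of deep sinusoidal features

The bound of [1] covers every Lipschitz activation satisfying He's condition. In that generality its exponential factor is necessary.

**Theorem 2.** *Let $\phi(s)=\sin2s+\cos2s$ and $\beta=1$, which satisfy He's condition. Under Assumption 1, with probability at least $1-e^{-ck}$, simultaneously for all $1\le L\le e^{ck}$,*

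$$\mathcal S_L(X)^2\ge\tfrac12\min\{2^L/n,\,1\}.$$

Thus $\lceil\log_2n\rceil$ fully connected layers can have high WS. The mechanism is the chaotic phase described at infinite width in [17]. This activation admits a short finite-width proof, given in Appendix E.

## 6 Generalization on context modification

We use the fine-tuning problem of [1]. Let $f(\cdot,\theta)=\varphi_L(\cdot)^\top\theta$. Fitting one sample $(X,y)$ with $y\in\{-1,1\}$, by gradient descent on the square loss started at $\theta^*$, gives

$$\theta_f=\theta^*+\frac{\varphi_L(X)}{\|\varphi_L(X)\|^2}\big(y-f(X,\theta^*)\big).$$

The modified context has the opposite label, so its test error is $\mathrm{Err}(i,\Delta)=(f(X^i(\Delta),\theta_f)+y)^2$, where $\|\Delta\|\le\sqrt d$.

**Theorem 3.** *In the setting of Theorem 1, the following hold with probability at least $1-e^{-c_\varepsilon d}$, for all $1\le L\le e^{ck}$.*

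*(a) If $|f(X,\theta^*)|=O(1)$ and $|f(X^i(\Delta),\theta^*)-f(X,\theta^*)|\le\gamma<2$, then*

$$\mathrm{Err}(i,\Delta)\ge(2-\gamma)^2-O(n^{-3/4}).$$

*(b) If $\theta^*=0$ and $L\ge C_\varepsilon\sqrt n$, then $\min_{i,\Delta}\mathrm{Err}(i,\Delta)=4-(4\mathfrak c\pm\varepsilon)\sigma$.*

Theorem 4 of [1] gives (a) for one layer, with remainder $O(n^{-1/2})$. For ReLU, Theorem 3 extends it to deep networks and improves the remainder. Part (b) shows that the exponent $3/4$ is optimal. The proof is in Appendix D.

## 7 Conclusions

The effect of depth on word sensitivity depends on the activation. With a sinusoid, logarithmic depth gives constant WS. With ReLU, depth lowers the WS from $n^{-1/2}$ to an explicit multiple of $n^{-3/4}$, where it stays for exponentially many layers. The separation from attention in [1] therefore holds for ReLU networks throughout this range of depths.

Our formula is asymptotic, and we have not optimized its rate of convergence. The proof uses homogeneity and piecewise linearity, so smooth activations at criticality remain open.

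## A Additional notation

We write $B^d$ and $S^{d-1}$ for the unit ball and sphere, and $\chi_m$ for the norm of a standard Gaussian vector in $\mathbb R^m$.

We use Gaussian concentration and the inequalities of Hoeffding, Bernstein, Dudley and Sudakov–Fernique [18]. Hoeffding's and Bernstein's inequalities also apply to the running maximum of a martingale with conditionally sub-Gaussian or sub-exponential increments, respectively. Ville's inequality states that a nonnegative supermartingale $M$ satisfies $\mathbb P(\sup_\ell M_\ell\ge e^tM_0)\le e^{-t}$. We need two further results.

**Fact 1** ([3]). Let $H,H'$ be centered Gaussian vectors in $\mathbb R^N$. If $|\mathbb E(H_a-H_b)^2-\mathbb E(H'_a-H'_b)^2|\le v$ for all $a,b$, then $|\mathbb E\max H-\mathbb E\max H'|\le\sqrt{v\log N}$.

**Fact 2** ([14]; see also [5]). Let $\xi(s)=\sum_{p\ge1}\gamma_p^2s^p$ have radius of convergence greater than one. Let $H$ be the centered Gaussian field on $S^{d-1}$ with covariance $\xi(\langle a,b\rangle)$. Then

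$$\lim_{d\to\infty}\frac{\mathbb E\max H}{\sqrt d}=\frac12\inf_\zeta\left[\xi'(0)\zeta(0)+\int_0^1\Big(\xi''\zeta+\frac1\zeta\Big)\,ds\right],$$

where $\zeta$ ranges over positive, continuous, concave, nonincreasing functions on $[0,1]$.

The references use a deterministic external field of strength $\gamma_1$ in place of the linear term. The two forms are equivalent by rotation invariance and $\chi_d/\sqrt d\to1$.

In Appendices B–D, the activation is ReLU and Assumption 1 holds. In particular, $d/k=\Theta(1/n)$. We parametrize the modified contexts by

$$x^{i,a}=\mathrm{flat}\big(X^i(\sqrt d\,a)\big)/\sqrt D,\qquad \bar x=x^{i,0}.$$

We have $\|x^{i,a}-x^{i,b}\|=\|a-b\|/\sqrt n$ and $\|x^{i,a}\|^2=1+(2\langle x_i/\sqrt d,a\rangle+\|a\|^2)/n$. Hence (3.1) gives, for $a,b\in2B^d$,

$$\rho_0(x^{i,a},x^{i,b})=\big(1+O(1/n)\big)\frac{\|a-b\|}{\sqrt n},\qquad R_0(x^{i,a},x^{i,b})=O(1/n).\tag{A.1}$$

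## B Proofs for two inputs

Lemma B.1 treats one layer, and Lemma B.2 iterates it.

Let $u\ne v$ be unit vectors, $\rho=\|u-v\|$ and $w=(u-v)/\rho$. For a standard Gaussian matrix $G$ with $k$ rows, put $p=(Gu)_+$, $p'=(Gv)_+$ and

$$Z=\frac2k\left(\|p\|^2,\ \|p'\|^2,\ \frac{\|p-p'\|^2}{\rho^2},\ \frac{\|p\|^2-\|p'\|^2}{\rho}\right),\qquad Z^*=(1,1,1,0).$$

The vector $Z$ is a sum over the rows of $G$. The contribution of a row $g$ has norm at most

$$C\big(\langle g,u\rangle^2+\langle g,w\rangle^2\big)/k.\tag{B.1}$$

The directions of $p$ and $p'$ are at distance $\rho f_1(Z)$, and $\log(\|p\|/\|p'\|)=\rho f_2(Z)$, where

$$f_1(Z)=\left(\frac{Z_3-Z_4^2/(\sqrt{Z_1}+\sqrt{Z_2})^2}{\sqrt{Z_1Z_2}}\right)^{1/2},\qquad f_2(Z)=\frac{Z_4}2\int_0^1\frac{ds}{sZ_1+(1-s)Z_2}.$$

Both functions are smooth near $Z^*$. Let $\Pi$ be the projection onto the cube $\{\|Z-Z^*\|_\infty\le\eta\}$, and set

$$U_1=f_1(\Pi Z)-1,\qquad U_2=f_2(\Pi Z).$$

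These are bounded Lipschitz functions of $Z$.

**Lemma B.1.** *There are positive numerical constants $\eta\le1/10$, $\rho_*$, $c_0$, $c_1$ such that, for $0<\rho\le\rho_*$:*

*(a) $|U_1|\le1/2$, the sub-Gaussian norm of $U_1-\mathbb EU_1$ is $O(k^{-1/2})$, and $\mathbb P(\|Z-Z^*\|_\infty>\eta/2)\le e^{-c_0k}$.*

*(b) $\mathbb EU_1=-\rho/(3\pi)+O(\rho^2+1/k)$, and $\mathbb E(p_1^2-p_1'^2)^2=2\rho^2(1+O(\sqrt\rho))$.*

*(c) If $0\le\lambda\le c_1k$ and $\mu^2\le c_1\lambda k$, then $\log\mathbb E\,e^{\rho(\lambda U_1+\mu U_2)}\le e^{-c_0k/2}$.*

*Proof.* We choose $\eta$ small first, and then $\rho_*$ small compared with $\eta$.

Write $v=u\cos\vartheta+e\sin\vartheta$, with $e\perp u$ a unit vector. The formula of [6] is $2\,\mathbb Ep_1p_1'=\cos\vartheta+(\sin\vartheta-\vartheta\cos\vartheta)/\pi$. Since $\rho^2=2-2\cos\vartheta$, it gives

$$\mathbb EZ=\Big(1,\ 1,\ 1-\frac{2\rho}{3\pi}+O(\rho^2),\ 0\Big).\tag{B.2}$$

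By (B.1) and Bernstein's inequality, $\mathbb P(\|Z-\mathbb EZ\|>s)\le8e^{-cks^2}$ for $s\le1$. This proves (a), and the same sub-Gaussian bound for $U_2$. Exchanging $u$ and $v$ shows that $\mathbb EU_2=0$. A Taylor expansion at $\mathbb EZ$ gives $\mathbb EU_1=f_1(\mathbb EZ)-1+O(1/k)$, which is the first claim of (b).

For (c) we must remove the error $O(1/k)$. We do so by comparing with the limit $\rho\to0$. Let $s=Gu$, $s'=Ge$ and

$$Z^0=\frac2k\sum_{r:\,s_r>0}\big(s_r^2,\ s_r^2,\ s_r'^2,\ -2s_rs_r'\big),$$

so that $\mathbb EZ^0=Z^*$. When $|s_r|>2\rho|s_r'|$, the numbers $(Gu)_r$ and $(Gv)_r$ have the same sign. Therefore

$$\Big|\frac{p_r'-p_r}\rho-s_r'\mathbf 1_{s_r>0}\Big|\le C(|s_r|+|s_r'|)\big(\rho+\mathbf 1_{|s_r|\le2\rho|s_r'|}\big).$$

It follows that $\mathbb E\|Z-Z^0\|\le C\rho$. It also follows that $(p_1'^2-p_1^2)/\rho$ is within $O(\sqrt\rho)$ of $2(s_1)_+s_1'$ in $L^2$, which proves the second claim of (b).

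Suppose that $m\ge3$ entries of $s$ are positive. Conditionally on $m$, the variable $f_1(Z^0)$ is a ratio $\chi_{m-1}/\chi_m$ of independent variables. Its mean is exactly 1 and its second moment is at most 2.

Both $Z$ and $Z^0$ lie in the cube, except with probability $O(e^{-c_\eta k})$. By Cauchy–Schwarz, the exceptional event contributes an exponentially small amount to the expectations here. In particular, $\mathbb Ef_1(\Pi Z^0)=1+O(e^{-c_\eta k/2})$. Inside the cube,

$$f_1(Z)-f_1(Z^0)=\nabla f_1(Z^*)\cdot(Z-Z^0)+O(\eta\|Z-Z^0\|),$$

with an implied constant independent of $\eta$. Taking expectations and using (B.2),

$$\mathbb EU_1=-\frac\rho{3\pi}+O(\eta\rho+\rho^2+e^{-c_\eta k/2})\le-\frac\rho{20}+e^{-c_0k}.$$

The sub-Gaussian bounds now give

$$\log\mathbb E\,e^{\rho(\lambda U_1+\mu U_2)}\le-\frac{\lambda\rho^2}{20}+ke^{-c_0k}+\frac{C\rho^2(\lambda^2+\mu^2)}k.$$

The last term is at most $2Cc_1\lambda\rho^2$, so (c) holds for small $c_1$. ∎

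Set $L_*=e^{c_0k/2}$. For inputs $x,z$, call step $\ell$ *active* if $h_{\ell-1}(x)$ and $h_{\ell-1}(z)$ are nonzero and $0<\rho_{\ell-1}\le\rho_*$. At an active step, we compute $Z,U_1,U_2$ from $G=G_\ell$, $u=u_{\ell-1}(x)$ and $v=u_{\ell-1}(z)$. An active step is *regular* if $\Pi Z=Z$, and *irregular* otherwise. At a regular step,

$$\rho_\ell-\rho_{\ell-1}=\rho_{\ell-1}U_1,\qquad R_\ell-R_{\ell-1}=\rho_{\ell-1}U_2.\tag{B.3}$$

**Lemma B.2.** *Fix two inputs, of any dimension, with $0<\rho_0\le5/\sqrt n$. Let $1\le t\le d\log^2n$. With probability at least $1-Ce^{-t}$, for all $\ell\le L_*$,*

$$|R_\ell-R_0|\le C\Big(\sqrt{\rho_0t/k}+t/k\Big),\tag{B.4}$$

$$\rho_\ell=\frac{1+o(1)}{\rho_0^{-1}+\ell/(3\pi)}+O(n^{-7/8}).\tag{B.5}$$

*The error terms are uniform in $\ell$, $t$ and the inputs.*

*Proof.* The probability of an irregular step up to $L_*$ is at most $L_*e^{-c_0k}\le e^{-t}$. Fix $(\lambda,\mu)$ as in Lemma B.1(c). By Ville's inequality, with probability at least $1-e^{-t}$,

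$$\sum_{\text{active }s\le\ell}\rho_{s-1}(\lambda U_1+\mu U_2)\le t+1\le 2t\qquad\text{for all }\ell\le L_*.$$

Take first $(\lambda,\mu)=(c_1k,0)$. By (B.3) and induction, all steps are active and

$$\rho_\ell\le\rho_0+2t/(c_1k).\tag{B.6}$$

Next take $\lambda=\min\{t/\rho_0,c_1k\}$ and $\mu=\pm\sqrt{c_1\lambda k}$. We obtain $|\mu|\,|R_\ell-R_0|\le2t+\lambda\rho_0\le3t$, which is (B.4).

Let $\ell_1=\lfloor n^{7/8}\rfloor$. By Lemma B.1, $\log(1+U_1)$ has conditional mean $-\rho/(3\pi)+O(\rho^2+1/k)$ and sub-Gaussian fluctuations of size $O(k^{-1/2})$. Up to time $\ell_1$, the errors in the means sum to $O(\ell_1/n)=o(1)$, by (B.6). With probability at least $1-2e^{-t}$, all partial sums of the fluctuations are $O(\sqrt{\ell_1t/k})=o(1)$. Thus

$$y_\ell:=\rho_0^{-1}\exp\Big(\sum_{s<\ell}\frac{\rho_s}{3\pi}\Big)\quad\text{satisfies}\quad y_\ell\rho_\ell=1+o(1)\qquad(\ell\le\ell_1).$$

Consequently $y_{\ell+1}-y_\ell=y_\ell(e^{\rho_\ell/(3\pi)}-1)=(1+o(1))/(3\pi)$. Summing proves (B.5) for $\ell\le\ell_1$.

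For larger $\ell$, apply (B.6) to the network starting at layer $\ell_1$. This gives $\rho_\ell=O(n^{-7/8})$, and the first term of (B.5) obeys the same bound. ∎

## C Proofs for small cubes

Throughout this section, $t=d\log^2n$. Fix $i\in[n]$ and a $d$-dimensional cube $Q\subset2B^d$ of half-diagonal at most $1/\sqrt n$. Let $P=\{x^{i,a}:a\in Q\}$ and let $z$ be its center. Every point of $P$ is within distance $1/n$ of $z$. All two-input quantities refer to a pair $(x,z)$ with $x\in P$.

The outline is as follows.

1. We partition $P$ into cells on which the network is linear, and give each cell a measure and a weight.
2. Lemma C.1 shows that the total weighted measure is a supermartingale.
3. Lemma C.2 deduces that the features are nearly constant on $P$, at all depths.

**Cells.** The cells of level 0 are the $3^d$ relatively open faces of $P$. A cell of level $\ell-1$ is partitioned into its *children* according to the sign vector of $G_\ell h_{\ell-1}(x)$ in $\{-,0,+\}^k$. Every cell is convex and relatively open. A *vertex* is a cell of dimension zero.

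On a cell $F$ of level $\ell$, the map $h_\ell$ agrees with a linear map $J_F$ defined on $\mathrm{span}\,F$. Since the affine hull of $P$ avoids the origin, $\dim\mathrm{span}\,F=\dim F+1$.

Cells of level 0 are called *live*. A child $F$ of a live cell is live if it is a vertex or $J_F$ is injective. We record two properties.

*(P1) A vertex $x$ of level $\ell$ with $h_{\ell-1}(x)\ne0$ is live.* The span of a child of $F$ is the subspace of $\mathrm{span}\,F$ on which certain rows of $GJ_F$ vanish, where $G$ is the next weight matrix. Hence a vector in $\ker J_F$ belongs to the span and the kernel of every descendant. If an ancestor $F$ of $x$ had a nonzero kernel vector, that vector would be a multiple of $x$. Then $J_Fx=0$, and so $h_{\ell-1}(x)=0$.

*(P2) The maximum of $\|h_\ell(x)-h_\ell(z)\|$ over $P$ is attained at a vertex of level $\ell$.* Take a maximizer of largest Euclidean norm. The function is convex on its relatively open cell, and therefore constant there. If the cell had positive dimension, it would contain a maximizer of larger norm.

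**Measures.** For a live cell $F$ of level $\ell$ and positive dimension, $u_\ell$ embeds $F$ in the unit sphere of $J_F(\mathrm{span}\,F)$. Let $\mu_F$ be the pullback of the uniform probability measure on that sphere. For a live vertex, let $\mu_F$ have mass $1/2$.

**Weights.** For a small constant $c_2>0$, let $Y$ be any one of the three functions

$$Y^\pm=c_2k\rho\,(U_1\pm U_2)-1/L_*,\qquad Y^0=c_2k\min\{(\|Z-Z^*\|_\infty-\eta/2)_+,1\}-1/L_*.$$

Each is at most $k$ and is $k$-Lipschitz in $Z$. By Lemma B.1(a,c), each satisfies $\mathbb Ee^Y\le1$. Let $Y_\ell(x)$ be its value at step $\ell$ if the step is active, and zero otherwise.

Let $\psi(s)$ be the logarithm of the projection of $s$ onto $[\sqrt k/2,\sqrt k]$. Let $N_m=\|g_+\|$, for $g$ standard Gaussian in $\mathbb R^m$. Since $\psi(\|g_+\|)$ is $(2/\sqrt k)$-Lipschitz in $g$,

$$\mathbb E\,e^{s(\psi(N_m)-\mathbb E\psi(N_m))}\le e^{2s^2/k}\qquad(s\in\mathbb R).\tag{C.1}$$

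Define $\omega_\ell(x)=\psi(\|(G_\ell u_{\ell-1}(x))_+\|)-\mathbb E\psi(N_k)$, or zero if $h_{\ell-1}(x)=0$. Let $j_\ell(x)$ be the dimension of the cell of level $\ell$ containing $x$. Set

$$W_\ell(x)=\exp\sum_{s=1}^\ell\Big(\kappa\,j_s(x)\,\omega_s(x)+\tau\,\frac{j_s(x)^2}k+\tau\,Y_s(x)\Big),$$

$$\Psi_\ell=\sum_{F\text{ live, level }\ell}A_{\dim F}\int_FW_\ell\,d\mu_F,\qquad A_j=\frac{(C_1k)^{2j}}{(j!)^2}.$$

**Lemma C.1.** *There are positive constants $\kappa,\tau,C_1$ such that $\Psi_\ell$ is a supermartingale for each of the three choices of $Y$.*

*Proof.* Condition on the first $\ell-1$ layers and write $G=G_\ell$. The contribution of a live vertex is multiplied by $e^{\tau Y_\ell}$, whose mean is at most one by Jensen's inequality.

Consider now a live cell $F$ of level $\ell-1$ and dimension $j\ge1$. Identify it with its image in the unit sphere of $E=J_F(\mathrm{span}\,F)$.

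*Reduction to one point.* Almost surely, any $j+1$ rows of $G$ are linearly independent on $E$. So the set $I$ of rows that vanish on a child has size $q\le j$, and that child has dimension $j'=j-q$.

Fix $I$, and let $G_I$ consist of these rows. Given $G_I$, sample $u$ uniformly from the unit sphere of $E_I=E\cap\ker G_I$. By rotation invariance, $u$ is uniform on the unit sphere of $E$. The other rows are independent of $(G_I,u)$.

Let $M$ be the restriction to $E_I$ of the $m$ rows that are positive at $u$. The Jacobian of the map $u'\mapsto Mu'/\|Mu'\|$ between unit spheres, at $u$, is

$$\mathcal J=\frac{\det(M^\top M)^{1/2}}{\|Mu\|^{j'+1}}.$$

We set $\mathcal J=1$ if $j'=0$, and $\mathcal J=0$ if $j'\ge1$ and $m\le j'$. By change of variables, the expected contribution of the live children with zero set $I$ is

$$A_{j'}\int_FW_{\ell-1}\;\mathbb E\big[\mathcal Je^{\kappa j'\omega_\ell+\tau j'^2/k+\tau Y_\ell}\,\big|\,u\big]\,d\mu_F(u).$$

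We will prove that

$$\mathbb E\big[\mathcal Je^{\kappa j'\omega_\ell+\tau j'^2/k+\tau Y_\ell}\,\big|\,u\big]\le C^q\,e^{-\tau j'^2/k}.\tag{C.2}$$

This suffices. Indeed, $A_{j-q}/A_j\le(j/(C_1k))^{2q}$ and $e^{-\tau(j-q)^2/k}\le e^{q-\tau j^2/k}$. Hence, for large $C_1$,

$$\sum_{q=0}^j\binom kqC^qe^{-\tau(j-q)^2/k}\frac{A_{j-q}}{A_j}\le\exp\Big(\Big(\frac{eC}{C_1^2}-\tau\Big)\frac{j^2}k\Big)\le1.$$

*The rows in $I$.* Let $w=(u-u_{\ell-1}(z))/\rho_{\ell-1}$ if the step is active, and $w=0$ otherwise. Let $\tilde Y$ be the value of $Y_\ell$ after replacing $G_I$ by fresh Gaussian rows, with $u$ fixed.

Since $G_Iu=0$, (B.1) and the Lipschitz bound show that $Y_\ell$ exceeds the average of $\tilde Y$ over the fresh rows by at most $C(\|G_Iw\|^2+q)$. By Jensen's inequality and $\mathbb Ee^{\tilde Y}\le1$,

$$\mathbb E[e^{Y_\ell}\mid G_I,u]\le e^{C(\|G_Iw\|^2+q)}.\tag{C.3}$$

We also claim that

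$$\mathbb E[e^{\|G_Iw\|^2/16}\mid u]\le2^q.\tag{C.4}$$

By invariance under the orthogonal group of $E$, the conditional law of $\|G_Ie\|^2$ given $u$ is the same for all $u$ and all unit vectors $e\in E\cap u^\perp$. Let $\Lambda$ have this law. Applying $G_I$ to an independent uniform unit vector $e'\in E$ shows that $\chi_q^2$ has the law of $B\Lambda$. Here $B=1-\langle e',u\rangle^2$ is independent of $\Lambda$, and $\mathbb EB=j/(j+1)\ge1/2$. Jensen's inequality gives

$$\mathbb Ee^{\Lambda/8}\le\mathbb Ee^{\chi_q^2/4}=2^{q/2}.$$

Let $w_1,w_2$ be the components of $w$ in $E\cap u^\perp$ and $E^\perp$. Then $\|G_Iw\|^2\le2\|G_Iw_1\|^2+2\|G_Iw_2\|^2$. The restriction of $G_I$ to $E^\perp$ is Gaussian and independent of $(G_I|_E,u)$, so $w_2$ contributes a factor at most $(4/3)^{q/2}$. This proves (C.4).

For $j'=0$ and small $\tau$, (C.2) follows from (C.3) and (C.4). Assume from now on that $j'\ge1$.

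*The Jacobian.* Condition on $(G_I,u)$. The number $m$ has law $\mathrm{Bin}(k-q,1/2)$. Given $m>j'$, Gram–Schmidt orthogonalization gives

$$\|Mu\|=\chi_m,\qquad\mathcal J=\chi_{m-1}\cdots\chi_{m-j'}\big/\chi_m^{j'},$$

with independent chi variables. Their moments give $\mathbb E[\mathcal J\mid m]=1$. For $m\ge k/4$, since $j'\le d=o(k)$, they also give

$$\mathbb E[\mathcal J^2\mid m]=\prod_{r=1}^{j'}\frac{m-r}{m-2r}\le e^{8j'^2/k}.\tag{C.5}$$

Weighting by $\mathcal J$ changes the conditional law of $\|Mu\|$ from $\chi_m$ to $\chi_{m-j'}$. The variable $(m-j')_+$ is stochastically dominated by $\mathrm{Bin}(k-j',1/2)$, so $\chi_{(m-j')_+}$ is dominated by $N_{k-j'}$.

Couple $N_k$ and $N_{k-j'}$ by adding $j'$ coordinates. With probability bounded below, both $N_{k-j'}^2\in[k/4,3k/4]$ and $N_k^2-N_{k-j'}^2\ge j'/4$ hold. This follows from independence and the Chebyshev and Paley–Zygmund inequalities. Therefore $\mathbb E\psi(N_k)-\mathbb E\psi(N_{k-j'})\ge cj'/k$. Together with (C.1), this yields

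$$\mathbb E[\mathcal Je^{s\omega_\ell}\mid G_I,u]\le e^{-csj'/k+2s^2/k}\qquad(s\ge0).\tag{C.6}$$

*Proof of (C.2).* On the event $m\ge k/4$, apply Hölder's inequality to

$$\mathcal Je^{\kappa j'\omega_\ell+\tau Y_\ell}=\big(\mathcal Je^{2\kappa j'\omega_\ell}\big)^{1/2}\;\mathcal J^{1/2-2\tau}\;(\mathcal J^2)^\tau\;(e^{Y_\ell})^\tau.$$

By (C.3), (C.5) and (C.6), its expectation on this event, given $(G_I,u)$, is at most

$$\exp\Big((-c\kappa+4\kappa^2+8\tau)\frac{j'^2}k+C\tau(\|G_Iw\|^2+q)\Big).$$

Choose $\kappa$ small, and then $\tau$ so small that $-c\kappa+4\kappa^2+8\tau\le-3\tau$ and $C\tau\le1/16$. By (C.4), this event contributes at most $C^qe^{-2\tau j'^2/k}$ to the left side of (C.2).

The event $m<k/4$ has probability at most $e^{-k/10}$. Since $\mathbb E[\mathcal J\mid m]\le1$, $|\omega_\ell|\le1$ and $Y_\ell\le k$, it contributes at most $e^{-k/20}$ for small $\tau$. Finally, $e^{-k/20}\le e^{-\tau j'^2/k}-e^{-2\tau j'^2/k}$ for $1\le j'\le d$. This proves (C.2). ∎

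**Lemma C.2.** *With probability at least $1-4e^{-t}$, for all $\ell\le L_*$, we have $h_\ell(z)\ne0$ and*

$$\sup_{x\in P}\frac{\|h_\ell(x)-h_\ell(z)\|}{\|h_\ell(z)\|}\le\frac{C\log^2n}n.\tag{C.7}$$

*Proof.* We have $\Psi_0\le3^dA_d=e^{O(d\log n)}\le e^t$. By Lemma C.1 and Ville's inequality, with probability at least $1-3e^{-t}$,

$$W_\ell(x)\le2e^{2t}\tag{C.8}$$

for all three choices of $Y$, all $\ell$, and all live vertices $x$ of level $\ell$.

We next control the norms along the trajectory of the center. For a deterministic sequence $d\ge j_1\ge\dots\ge j_\ell\ge1$, put $T=\sum_s(\kappa j_s\omega_s(z)+\tau j_s^2/k)$. With $\lambda=\tau/(4\kappa^2)$, (C.1) gives $\mathbb Ee^{-\lambda T}\le\exp(-c\sum_sj_s^2/k)$. The sum of these bounds over all such sequences, of all lengths, is at most

$$\prod_{j=1}^d\big(1-e^{-cj^2/k}\big)^{-1}\le\frac{(Ck)^d}{d!}\le e^t.$$

By Markov's inequality, with probability at least $1-e^{-t}$,

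$$T\ge-Ct\quad\text{for all these sequences simultaneously.}\tag{C.9}$$

On these two events, we prove the lemma by induction. The case $\ell=0$ is immediate. Assume the claim for all levels below $\ell$, and let $x\ne z$ be a vertex of level $\ell$. For $s<\ell$, we have $h_s(x)\ne0$, $|R_s|\le1$ and $\rho_s\le\rho_*$. Only these consequences of the induction hypothesis are used. By (P1), $x$ is live.

Let $N_{\rm irr}$ be the number of irregular steps of $(x,z)$ up to $\ell$. For $s<\ell$, we have

$$\omega_s(x)-\omega_s(z)=R_s-R_{s-1},$$

unless step $s$ is irregular, in which case the two sides differ by at most 3. The dimensions $j_s(x)$ are nonincreasing and $j_\ell(x)=0$. Summation by parts therefore gives

$$\sum_{s\le\ell}j_s(x)\big(\omega_s(x)-\omega_s(z)\big)\ge-2d-3dN_{\rm irr}.$$

Combining this with (C.8) and (C.9), we obtain, for each choice of $Y$,

$$\sum_{s\le\ell}Y_s(x)\le C(t+dN_{\rm irr}).$$

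For $Y^0$, the left side is at least $c_2k\eta N_{\rm irr}/2-1$. Since $t,d=o(k)$, we get $N_{\rm irr}=0$. As $\rho_0>0$, all steps up to $\ell$ are then active and regular. Taking $x$ to be a corner of $P$ shows that $h_\ell(z)\ne0$.

For $Y^\pm$, (B.3) now gives

$$c_2k\big(\rho_\ell-\rho_0+|R_\ell-R_0|\big)\le Ct+1.$$

By (3.1), the bound (C.7) holds at $x$, with a constant that does not depend on the one in the induction hypothesis. By (P2), it holds on all of $P$. ∎

## D Proofs for deep ReLU features

The outline is as follows.

1. Lemma D.1 determines the change of direction, and reduces the change of norm to a finite net.
2. Lemma D.2 computes the maximum of the limiting Gaussian field.
3. Lemma D.3 transfers this value to the network.
4. We deduce Theorems 1 and 3.

For $q\ge1$, tile $\mathbb R^d$ by cubes of half-diagonal $2^{-q}$, and let $\mathcal N_q$ be the set of centers of those that meet $B^d$. These cubes lie in $2B^d$, so comparing volumes gives $|\mathcal N_q|\le e^{Cqd}$. For $a\in B^d$, choose the center $a_q\in\mathcal N_q$ of a cube containing $a$. Set $a_0=0$ and $\bar q=\lceil\log_2\sqrt n\rceil$.

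**Lemma D.1.** *With probability at least $1-e^{-d}$, for all $i\in[n]$, $a\in B^d$, $\ell\le L_*$ and $0\le q\le\bar q$,*

$$|R_\ell(x^{i,a},x^{i,a_q})|\le C\sigma\sqrt{(q+1)2^{-q}}+O(\log^2n/n),\tag{D.1}$$

$$\rho_\ell(x^{i,a},\bar x)=\frac{1+o(1)}{\sqrt n/\|a\|+\ell/(3\pi)}+O(n^{-7/8}).\tag{D.2}$$

*Proof.* For each position and each $1\le r\le\bar q$, there are at most $e^{Crd}$ pairs $(x^{i,a_r},x^{i,a_{r-1}})$. Each has $\rho_0\le C2^{-r}/\sqrt n$. Apply (B.4) to every pair of distinct points among them, with $t=C'rd$ for a large constant $C'$. This gives

$$|R_\ell-R_0|\le C\big(\sigma\sqrt{r2^{-r}}+r/n\big).$$

Apply Lemma C.2 to every cube of level $\bar q$. It shows that $|R_\ell|$ and $\rho_\ell$ are $O(\log^2n/n)$ for the pair $(x^{i,a},x^{i,a_{\bar q}})$. Since $R_\ell$ is additive along chains, summing over $r>q$ and using (A.1) proves (D.1).

For (D.2), apply (B.5) to all pairs $(x^{i,a_{\bar q}},\bar x)$ with $t=d\log^2n$. These have $\rho_0=\|a\|/\sqrt n+O(1/n)$. The map $\rho_0\mapsto(\rho_0^{-1}+\ell/(3\pi))^{-1}$ is 1-Lipschitz, so the triangle inequality gives the claim.

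Since $\log n=o(d)$, all the failure probabilities sum to at most $e^{-d}$. ∎

Lévy's Brownian motion is the continuous centered Gaussian field $\mathsf B$ on $\mathbb R^d$ with $\mathsf B(0)=0$ and $\mathbb E(\mathsf B(a)-\mathsf B(b))^2=\|a-b\|$.

**Lemma D.2.** *For $K=S^{d-1}$ and for $K=B^d$, we have $\mathbb E\max_K\mathsf B=\big((27/2)^{1/4}+o(1)\big)\sqrt d$.*

*Proof.* For $2/3<r\le1$, the function $\xi_r(s)=1-\sqrt{1-rs}$ has nonnegative Taylor coefficients. Let $H_r$ be the corresponding field on the sphere. The fields $H_1$ and $2^{1/4}\mathsf B$ have increments with the same law, and hence the same expected maximum.

For $r<1$, we evaluate Fact 2 with $\xi=\xi_r$. The computation is the usual one for full replica symmetry breaking [5]. At $s_0=2/(3r)$ we have $\xi'(s_0)=s_0\xi''(s_0)$. By convexity of $\xi'$, it follows that $\xi'(s)\ge s\,\xi''(s_0)$ on $[0,s_0]$. Integration by parts gives, for nonincreasing $\zeta$,

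$$\xi'(0)\zeta(0)+\int_0^{s_0}\xi''\zeta\,ds\ge\xi''(s_0)\int_0^{s_0}\zeta\,ds.$$

By the AM–GM inequality, the value in Fact 2 is therefore at least

$$\int_0^1\sqrt{\xi''(\max\{s,s_0\})}\,ds=3^{3/4}-2(1-r)^{1/4}.$$

Equality holds for $\zeta(s)=\xi''(\max\{s,s_0\})^{-1/2}$. This function is admissible, since $\xi''(s)^{-1/2}=(2/r)(1-rs)^{3/4}$ is concave and decreasing.

The Taylor coefficients of $\xi_1-\xi_r$ are nonnegative. So we may write $H_1=H_r+H'$ with independent terms, where $H'$ has variance $\sqrt{1-r}$ and $\mathbb E(H'(a)-H'(b))^2\le\sqrt2\,\|a-b\|$. By Jensen's and Dudley's inequalities,

$$0\le\mathbb E\max H_1-\mathbb E\max H_r\le C\sqrt d\int_0^{2(1-r)^{1/4}}\sqrt{\log(C/s)}\,ds.$$

Letting $d\to\infty$ and then $r\to1$ gives the constant $2^{-1/4}3^{3/4}$ for the sphere.

Lifting $B^d$ to a hemisphere of $S^d$ does not decrease distances. By the Sudakov–Fernique inequality, the expected maximum on $B^d$ thus lies between those on $S^{d-1}$ and $S^d$. ∎

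**Lemma D.3.** *Fix $\varepsilon>0$. With probability at least $1-e^{-c_\varepsilon d}$, for all $i\in[n]$, all $C_\varepsilon\sqrt n\le\ell\le L_*$, and both $K\in\{S^{d-1},B^d\}$,*

$$\max_{a\in K}R_\ell(x^{i,a},\bar x)=(\mathfrak c\pm\varepsilon)\sigma,\qquad\min_{a\in K}R_\ell(x^{i,a},\bar x)=-(\mathfrak c\pm\varepsilon)\sigma.$$

*Proof.* We treat the maximum. For the minimum, change the sign of the vectors $\Xi$ below. Since $\log n=o(d)$, we may fix $i$ and $K$, and we write $x^a=x^{i,a}$.

Fix a large integer $q$, and put

$$\delta=2^{-q},\qquad\mathcal N=\{a_q:a\in K\},\qquad L_0=\lceil\sqrt n/\delta\rceil.$$

Terms written $o(\cdot)$ may depend on $q$, while the constants in $O(\cdot)$ do not.

*Reduction to a sum over neurons.* Let $\bar\rho_\ell(a,b)=(\sqrt n/\|a-b\|+\ell/(3\pi))^{-1}$. Apply Lemma B.2 with $t=Cqd$. There is a deterministic sequence $\eta_n\to0$ such that, with probability at least $1-e^{-d}$, every layer $\ell\le L_0$ satisfies

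$$|\rho_\ell(x^a,x^b)-\bar\rho_\ell(a,b)|\le\eta_n/\sqrt n\qquad\text{for all }a,b\in\mathcal N\cup\{0\}.\tag{D.3}$$

In particular, $\rho_{L_0}=O(\delta/\sqrt n)$. Apply (B.4) to the network starting at layer $L_0$, again with $t=Cqd$. Together with (D.1), this gives, for all $L_0\le\ell\le L_*$,

$$\max_{a\in K}R_\ell(x^a,\bar x)=\max_{a\in\mathcal N}R_{L_0}(x^a,\bar x)+O(\sqrt{q\delta}\,\sigma).\tag{D.4}$$

For each row $g$ of each $G_\ell$ with $\ell\le L_0$, define the vector

$$\Xi(a)=\frac1k\Big(\langle g,u_{\ell-1}(x^a)\rangle_+^2-\langle g,u_{\ell-1}(\bar x)\rangle_+^2\Big),\qquad a\in\mathcal N.$$

If (D.3) fails at layer $\ell-1$, we use in this formula a fixed configuration of unit vectors that satisfies it. One exists because (D.3) has positive probability. Order the rows layer by layer, and call the vectors $\Xi_1,\dots,\Xi_{kL_0}$.

Conditionally on the preceding rows, each $\Xi_m$ is centered, and its coordinates have sub-exponential norm at most $\nu=C/(k\sqrt n)$. By Lemma B.1(b), if row $m$ belongs to layer $\ell$, then

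$$\mathbb E\big[(\Xi_m(a)-\Xi_m(b))^2\,\big|\,\text{preceding rows}\big]=\frac2{k^2}\big(\bar\rho_{\ell-1}(a,b)^2+o(1/n)\big).\tag{D.5}$$

On the event (D.3), the sum of $\Xi_m(a)$ over layer $\ell$ equals $(Z_1-Z_2)/2$, computed for the pair $(x^a,\bar x)$. By Bernstein's inequality and a union bound, $\|Z-Z^*\|^2=O(q/n)$ for all $\ell\le L_0$ and $a\in\mathcal N$, except with probability $e^{-d}$. In that case, $R_\ell-R_{\ell-1}=\frac12\log(Z_1/Z_2)$ differs from $(Z_1-Z_2)/2$ by $O(\rho_{\ell-1}\|Z-Z^*\|^2)$. Summing over the layers and using (A.1),

$$R_{L_0}(x^a,\bar x)=\sum_m\Xi_m(a)+O\Big(\frac q{\delta n}\Big)=\sum_m\Xi_m(a)+o(\sigma).\tag{D.6}$$

*The Gaussian sum.* Let $\Gamma_m$ be independent centered Gaussian vectors, independent of the network, with the same unconditional covariances as $\Xi_m$. They also satisfy (D.5) and, after enlarging the constant in $\nu$, the same sub-exponential bound. Their sum $\Gamma$ satisfies

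$$\mathbb E(\Gamma(a)-\Gamma(b))^2=\frac2k\sum_{\ell<L_0}\big(\bar\rho_\ell(a,b)^2+o(1/n)\big)=\frac{6\pi}{k\sqrt n}\big(\|a-b\|+O(\delta)\big).$$

Chaining along $a_q,a_{q+1},\dots$ gives $\mathbb E\sup_{a\in B^d}|\mathsf B(a)-\mathsf B(a_q)|=O(\sqrt{dq\delta})$. Since $\sqrt{6\pi}\,(27/2)^{1/4}=\mathfrak c$, Fact 1 and Lemma D.2 yield

$$\mathbb E\max_{\mathcal N}\Gamma=\big(\mathfrak c+O(\sqrt{q\delta})\big)\sigma.\tag{D.7}$$

*Replacement.* Let $\lambda=d/(\sqrt\delta\,\sigma)$ and $\Phi(S)=\lambda^{-1}\log\sum_{a\in\mathcal N}e^{\lambda S(a)}$. Then

$$|\Phi(S)-\max S|=O(q\sqrt\delta\,\sigma),\qquad\lambda\nu=O(\sigma/\sqrt\delta)=o(1).\tag{D.8}$$

For fixed $S$, let $\pi$ be the probability vector proportional to $e^{\lambda S}$. Then $\Phi(S+\Xi)-\Phi(S)=\lambda^{-1}\log\sum_a\pi_ae^{\lambda\Xi(a)}$.

Suppose that $\Xi$ is centered, with coordinates of sub-exponential norm at most $\nu$. By Jensen's inequality, the absolute value of this increment is at most $\nu\log\sum_a\pi_ae^{|\Xi(a)|/\nu}$. So its sub-exponential norm is at most $\nu$. Its mean is

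$$\frac\lambda4\sum_{a,b}\pi_a\pi_b\,\mathbb E(\Xi(a)-\Xi(b))^2+O(\lambda^2\nu^3).\tag{D.9}$$

To see this, expand $s\mapsto\log\sum_a\pi_ae^{s\Xi(a)}$ to second order at zero. Its third derivative on $[0,\lambda]$ is a third central moment, bounded in absolute value by

$$8\Big(\sum_a\pi_a|\Xi(a)|^3e^{\lambda|\Xi(a)|}\Big)\Big(\sum_a\pi_ae^{\lambda|\Xi(a)|}\Big).$$

This has expectation $O(\nu^3)$ by Cauchy–Schwarz.

Now define, averaging only over the Gaussian vectors,

$$M_m=\mathbb E_\Gamma\,\Phi\Big(\sum_{r\le m}\Xi_r+\sum_{r>m}\Gamma_r\Big).$$

The increments of $M_m$ have conditional sub-exponential norm $O(\nu)$. By (D.5) and (D.9), their conditional means are $o(\lambda\nu^2)$. These means sum to $o(kL_0\lambda\nu^2)=o(\sigma)$. Bernstein's inequality for martingales gives, with probability at least $1-2e^{-\delta^2d}$,

$$|M_{kL_0}-M_0|\le C\nu\Big(\sqrt{kL_0\delta^2d}+\delta^2d\Big)+o(\sigma)=O(\sqrt\delta\,\sigma).$$

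Here $M_0=\mathbb E\Phi(\Gamma)$ and $M_{kL_0}=\Phi(\sum_m\Xi_m)$. Combining this with (D.4) and (D.6)–(D.8), we obtain

$$\max_{a\in K}R_\ell(x^a,\bar x)=\big(\mathfrak c+O(q2^{-q/2})\big)\sigma\qquad(L_0\le\ell\le L_*).$$

It remains to choose $q$ large in terms of $\varepsilon$. ∎

**Proof of Theorem 1.** We work on the events of Lemmas D.1 and D.3, and write $R_L,\rho_L$ for the pair $(x^{i,a},\bar x)$. Taking $q=0$ in (D.1) gives $|R_L|=O(\sigma)$, uniformly. Hence, by (3.1),

$$\mathcal S_L(X)^2=(1+o(1))\sup_{i\in[n],\,a\in B^d}\big(R_L^2+\rho_L^2\big).$$

Let $\alpha_L=(\sqrt n+L/(3\pi))^{-1}$. By (D.2), $\rho_L\le(1+o(1))\alpha_L+o(\sigma)$ on the ball, and a matching lower bound holds at every point of the sphere.

If $L<C_\varepsilon\sqrt n$, then $\sigma=o(\alpha_L)$ and the result follows. Otherwise, Lemma D.3 gives $|R_L|\le(\mathfrak c+\varepsilon)\sigma$ on the ball, and $R_L\ge(\mathfrak c-\varepsilon)\sigma$ at some point of the sphere. Thus

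$$\mathcal S_L(X)^2=(1+O(\varepsilon))\big(\alpha_L^2+\mathfrak c^2\sigma^2\big).$$

Rescaling $\varepsilon$ finishes the proof. ∎

**Proof of Theorem 3.** Write $X'=X^i(\Delta)$. By Lemma D.1,

$$\mathcal F:=\frac{\varphi_L(X')^\top\varphi_L(X)}{\|\varphi_L(X)\|^2}=e^{R_L}\Big(1-\frac{\rho_L^2}2\Big)=1+R_L+O(1/n)=1+O(\sigma).$$

As in [1], the definition of $\theta_f$ gives

$$f(X',\theta_f)-y=f(X',\theta^*)-f(X,\theta^*)+(\mathcal F-1)\big(y-f(X,\theta^*)\big).$$

Under the assumptions of (a), the right side has absolute value at most $\gamma+O(\sigma)$. Hence $|f(X',\theta_f)+y|\ge2-\gamma-O(\sigma)$, which proves (a).

If $\theta^*=0$, then $\mathrm{Err}(i,\Delta)=(1+\mathcal F)^2=4+4R_L+O(1/n)$. Lemma D.3, applied with $\varepsilon/5$, proves (b). ∎

## E Proof for deep sinusoidal features

**Proof of Theorem 2.** The activation satisfies

$$\phi(s)\phi(s')=\cos2(s-s')+\sin2(s+s').$$

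In particular, $\mathbb E\phi(s)^2=1$ for every centered Gaussian $s$, so He's condition holds.

Take $X'=X^1(x_1)$. Let $v_0=1/n$ and $v_\ell=\|\varphi_\ell(X')-\varphi_\ell(X)\|^2/k$. Given the preceding layers, the two pre-activations $s,s'$ of a neuron in layer $\ell$ are jointly centered Gaussian, with $\mathrm{Var}(s-s')=v_{\ell-1}$. Hence

$$\mathbb E(\phi(s)-\phi(s'))^2=2-2e^{-2v_{\ell-1}}.$$

Moreover, $(\phi(s)-\phi(s'))^2\le8\min\{1,(s-s')^2\}$. So its sub-exponential norm is at most a constant times its mean. By Bernstein's inequality, with conditional probability at least $1-e^{-c'k}$,

$$v_\ell\ge0.9\,\big(2-2e^{-2v_{\ell-1}}\big)\ge\min\{2v_{\ell-1},1\}.$$

The last inequality follows from concavity, monotonicity and $0.9(2-2/e)>1$.

A union bound over $e^{c'k/2}$ layers gives $v_L\ge\min\{2^L/n,1\}$ for all these depths. Since $\phi^2\le2$, we have $\|\varphi_L(X)\|^2\le2k$, and therefore $\mathcal S_L(X)^2\ge v_L/2$. ∎
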